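# Impact of a Shared Budget on Inference for Sequential Allocation Policies

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning systems rank a population in every round and treat as many individuals as a budget allows. The budget makes outcomes dependent, and the available guarantees for confidence intervals on the value of such a policy cover only one round. We give intervals for any number of rounds. With $n$ individuals and $T$ rounds, the minimax length has order $\min\{1,2^T/\sqrt n\}$, and order $\min\{1,T/\sqrt n\}$ if nobody is treated twice. We determine the minimax length at every level of persistence of individual states and find a transition at persistence $1/2$. We also construct an asymptotically exact interval from a single trial. It needs no smoothness assumption and applies to every population at almost every budget.

## 1 Introduction

Machine learning is increasingly used to allocate scarce interventions. A typical system computes an index for each individual, treats those with the highest indices, and repeats this the following week. Policies of this kind have been tested in large randomized trials in maternal health (Mate et al., 2022; Verma et al., 2023). Such trials are hard to analyze because treating one individual takes a place from another. Both then enter the next round in different states, where they can displace two more.

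Boehmer et al. (2024) derive asymptotically valid confidence intervals for a single round. Their field trial is sequential, so they extend their methods beyond their theory and check coverage empirically. To our knowledge, valid inference for the sequential case has remained open. We settle this problem for bounded outcomes and index rules fixed before the trial.

Our starting point comes from the study of fairness regulation by Montaseri and Gohari (2024). They compare two groups without tracking the selection thresholds, which can be discontinuous. They show instead that the selected parts differ by no more than the groups do, and that the same holds for the unselected parts. Selection thus at most doubles a discrepancy, and enough mixing offsets the doubling. We apply this comparison to two versions of one trial, and to a trial and its infinite-population limit.

First, we obtain finite-sample intervals and prove that their lengths are optimal up to universal constants. The dependence on the horizon is exponential in general. It becomes linear under a cap of one treatment per individual, but remains exponential under a cap of two.

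Next, we prove a central limit theorem and estimate its variance from the individuals ranked near each cutoff. Finally, we apply this result to sequential versions of both estimators of Boehmer et al.

## 2 Problem Formulation

There are $n$ agents and $T\ge1$ rounds, numbered $0,\dots,T-1$. Agent $i$ has states $S_0^i,\dots,S_T^i$ in a standard Borel space. The initial states are i.i.d.

In round $t$, agents are ranked by a fixed measurable index $u_t(S_t^i)$. Ties are broken by fresh independent uniform lottery numbers. The top $k_t$ agents receive the decision $D_t^i=1$, and the others receive $D_t^i=0$. Given the past, agents then move independently:
$$S_{t+1}^i\sim q_t(\cdot\mid S_t^i,D_t^i).$$

The outcome of agent $i$ is
$$Y^i=\sum_{t=0}^T w_t\,y_t(S_t^i),\qquad 0\le y_t\le1,\quad w_t\ge0,\quad \sum_t w_t=1.$$
We call it *terminal* if $w_T=1$. The target of inference is the value of the policy,
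$$V_n=\mathbf E[\bar Y],\qquad \bar Y=\frac1n\sum_iY^i.$$
The initial law and the kernels $q_t$ are unknown. Our intervals use only the ranks, decisions and outcomes of one run.

The Markov form is no restriction, since a state may contain unobserved traits and the agent's whole history. Any outcome in $[0,1]$ that depends on this history is then terminal. We do exclude direct interaction between agents, and retraining of the index on the trial's own data.

### 2.1 A simplification

Collect an agent's initial state, transition seeds and lottery numbers into one variable $\omega$. These variables are i.i.d. across agents. Each determines a state $S_t(h)$ for every history $h\in\{0,1\}^t$, and an outcome $Y(h)$ for every $h\in\{0,1\}^T$.

We may also take the indices to be continuously distributed. Let $H_t$ be the average, over $h\in\{0,1\}^t$, of the distribution functions of $u_t(S_t(h))$. With $u=u_t(S_t(h))$ and lottery number $\zeta_t$, define
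$$I_t(h)=H_t(u-)+\zeta_t\big(H_t(u)-H_t(u-)\big).$$
For uniformly random $h$, this is the randomized probability integral transform, so it is uniform on $[0,1]$. Hence, for Borel $E\subset[0,1]$,
$$\sum_{h\in\{0,1\}^t}\Pr(I_t(h)\in E)=2^t\,\mathrm{Leb}(E).\tag{1}$$
The new index is nondecreasing in the original order, and distinct agents almost surely have distinct values. It therefore gives the same ranking.

### 2.2 Related Work

The closest work is Boehmer et al. (2024), which builds on Imai and Li (2022). The theorems in both concern a single ranking. Mate et al. (2023) reduce the variance of estimators in allocation trials but do not provide confidence intervals. Lee et al. (2026) study a different design, which randomizes priority queues in order to learn treatment effects.

Shadow prices appear in the asymptotic variance of one-shot allocation problems in Luedtke and van der Laan (2016) and Munro (2025). Our variance has the same form, with one price per round. We estimate these prices by regression discontinuity (Hahn et al., 2001). Dynamic versions of that method, with fixed cutoffs, are studied by Cellini et al. (2010) and Ghosh and Wager (2025). Here the cutoffs depend on the sample, and we do not assume continuity at them.

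The restless bandit literature studies fluid and fluctuation limits for known finite-state models (Gast et al., 2020; Zhang and Frazier, 2021), with the aim of bounding optimality gaps.

Our Lemmas 1 and 2 adapt the comparison in the proof of Theorem 4 of Montaseri and Gohari (2024), and our main lower bound is built on their Example 1. The related chain of displacements caused by repeatedly removing top-ranked records is known in differential privacy (Cohen et al., 2023).

## 3 Length of the Interval in the Finite-Sample Case

We begin by measuring how much of an agent's state survives one round.

**Definition 1.** The *persistence* of a model is
$$\sup_{t,d,s,s'}\|q_t(\cdot\mid s,d)-q_t(\cdot\mid s',d)\|_{\rm TV}\in[0,1].$$

This is Dobrushin's coefficient with the decision held fixed. It does not limit the immediate effect of treatment. Every model has persistence at most one.

**Theorem 1.** *Suppose the persistence is at most $\delta$, and let $L_t=\sum_{s=t}^T w_s(2\delta)^{s-t}$. For all $n$, all budgets and all $\beta\in(0,1)$, with probability at least $1-\beta$,*
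$$|\bar Y-V_n|\le\sqrt{\frac{\log(2/\beta)}{2n}\sum_{t=0}^TL_t^2}.$$

We prove this in Appendix A.2. For a time-averaged outcome and $\delta<1/2$, the bound has order $1/((1-2\delta)\sqrt{nT})$. For $\delta>1/2$ it grows exponentially in $T$, and the next example shows that the fluctuations can do the same.

**Example 1.** Let the states be $-1,0,1$, let the index be the state, and treat half the agents in each round. The outcome is $(1+S_T)/2$. With probability $\varepsilon$, an agent's next state is a fresh draw from a law $\nu$. Otherwise states $\pm1$ stay put, while state $0$ moves to $-1$ if treated and to $1$ if not. For uniform $\nu$ and $\varepsilon=0.3$, this is the kernel in Example 1 of Montaseri and Gohari, with the states relabeled.

Let $x_t$ be the average state and $z_t$ the fraction of agents in state $0$. If $|x_t|\le z_t$, the treated and untreated agents in state $0$ make up fractions $(z_t-x_t)/2$ and $(z_t+x_t)/2$ of the sample. In that case
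$$\mathbf E[x_{t+1}\mid\text{past}]=2(1-\varepsilon)x_t+\varepsilon\operatorname{mean}(\nu).\tag{2}$$

Take $\nu$ and the initial law to be uniform, with $\varepsilon=0.3$ and $T=10$. With probability tending to one, (2) applies in every round. The initial fluctuation, of variance $2/(3n)$, is multiplied by $1.4^{10}$, and later noise is uncorrelated with it. The asymptotic standard deviation of $\sqrt n\,\bar Y$ is therefore at least $1.4^{10}/\sqrt6>11.8$. An analysis that treats outcomes as independent estimates it by at most $1/2$. Its nominal 95% interval has limiting coverage below 7%.

To show that no other method avoids this growth, we give the analyst more information. The analyst now knows the budgets and the functions $u_t$ and $w_ty_t$, and sees all states and decisions.

**Definition 2.** An interval is *honest* for a class $\mathcal M$ if it covers $V_n$ with probability at least $0.95$ in every model of $\mathcal M$. The *minimax length* $\ell_n(\mathcal M)$ is the infimum, over honest intervals, of the worst-case expected length.

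Below, $c,C>0$ denote universal constants.

**Theorem 2.** *Let $\mathcal M_\delta$ be the class of $T$-round models with terminal outcome and persistence at most $\delta$. Put $\Gamma_T=\sum_{j=0}^T(2\delta)^{2j}$. For every $\delta\in[0,1]$, every $T$ and every even $n$,*
$$c\min\Big\{1,\sqrt{\Gamma_T/n}\Big\}\le\ell_n(\mathcal M_\delta)\le3\min\Big\{1,\sqrt{\Gamma_T/n}\Big\}.$$

The proof, in Appendix A.3, needs only three states and time-varying kernels.

**Remark 1.** For fixed $\delta$, and until it reaches a constant, the minimax length has order $1/\sqrt n$ if $\delta<1/2$, order $\sqrt{T/n}$ if $\delta=1/2$, and order $(2\delta)^T/\sqrt n$ if $\delta>1/2$. With no assumption on the dynamics, an interval of small length $e$ requires on the order of $4^T/e^2$ agents, and that many suffice.

### 3.1 Caps on the number of treatments

A trial designer cannot choose the persistence, but can limit repeated treatment. Let $\mathcal C_r$ be the class of $T$-round models in which $\sum_tk_t\le n$, the state records past decisions, and agents already treated $r$ times rank below all others. No agent is then treated more than $r$ times.

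**Theorem 3.** *In every model of $\mathcal C_1$, with probability at least $1-\beta$,*
$$|\bar Y-V_n|\le(T+1)\sqrt{\frac{\log(2/\beta)}{2n}}.$$
*Moreover, with $\phi=(1+\sqrt5)/2$,*
$$c\min\Big\{1,\frac T{\sqrt n}\Big\}\le\ell_n(\mathcal C_1)\le C\min\Big\{1,\frac T{\sqrt n}\Big\},\qquad \ell_n(\mathcal C_2)\ge c\min\Big\{1,\frac{\phi^T}{\sqrt n}\Big\}.$$

See Appendix A.4 for the proof. The lower bounds in Theorems 2 and 3 still hold if the analyst also observes $n$ independent untreated agents.

## 4 Exact Intervals for Large Populations

The intervals above protect against the worst model in a class. We now fix one model and a horizon $T$, let $n$ grow, and seek an interval that reflects the actual variance.

For $\theta\in[0,1]^T$, consider the threshold policy
$$D_t(\theta)=\mathbf 1\{I_t(D_{<t}(\theta))>\theta_t\},$$
which acts on each agent separately. Write $Y(\theta)$ for its outcome and $m(\theta)=\mathbf E[D(\theta)]$ for its vector of treatment rates. Choosing thresholds one round at a time, (1) shows that every $\alpha\in[0,1]^T$ equals $m(\theta)$ for some $\theta$. Define
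$$V(\alpha)=\mathbf E[Y(\theta)]\qquad\text{whenever }m(\theta)=\alpha.$$
By Lemma 2 in Appendix A.1, $V$ is well defined and Lipschitz.

Let $F_t$ be the distribution function of $I_t(D_{<t}(\theta))$. The population rank
$$R_t=1-F_t\big(I_t(D_{<t}(\theta))\big)$$
is uniform on $[0,1]$, and $D_t(\theta)=\mathbf 1\{R_t\le m_t(\theta)\}$ almost surely. Let $Z_t^d$ be the vector $(Y,D_{t+1},\dots,D_{T-1})$ obtained by forcing decision $d$ in round $t$ and using $\theta$ in all other rounds. Put
$$\Psi_{t,d}(r;\theta)=\mathbf E\big[Z_t^d\,\mathbf 1\{R_t\le r\}\big].$$

**Definition 3.** A budget $\alpha\in(0,1)^T$ is *regular* if $V$ is differentiable at $\alpha$ and there is a $\theta^*$ with $m(\theta^*)=\alpha$ such that every $\Psi_{t,d}(\cdot\,;\theta^*)$ is differentiable at $\alpha_t$.

The gradient $\lambda=\nabla V(\alpha)$ gives the value of an extra place in each round. To estimate it, choose integers $b=b_n$ with $b/\sqrt n\to\infty$ and $b/n\to0$. For any quantity $Z$ recorded for each agent, let $\Delta_t(Z)$ be its mean over the $b$ lowest-ranked treated agents of round $t$, minus its mean over the $b$ highest-ranked untreated agents. Working backward from $t=T-1$, set
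$$\hat\lambda_t=\Delta_t\Big(Y-\sum_{s>t}\hat\lambda_sD_s\Big).\tag{3}$$
Let $\hat\sigma^2$ be the sample variance of the numbers $Y^i-\sum_t\hat\lambda_tD_t^i$.

**Theorem 4.** *Let $\alpha$ be regular and $k_t=\alpha_tn+O(1)$. Put $\sigma^2=\operatorname{Var}\big(Y(\theta^*)-\lambda\cdot D(\theta^*)\big)$. Then*
$$\sqrt n(\bar Y-V_n)\Rightarrow\mathcal N(0,\sigma^2),\qquad \sqrt n\,(V_n-V(\alpha))\to0,\qquad \hat\sigma^2\xrightarrow{P}\sigma^2.$$
*If $\sigma>0$, the interval $\bar Y\pm\Phi^{-1}(1-\beta/2)\,\hat\sigma/\sqrt n$, where $\Phi$ is the standard normal distribution function, has limiting coverage $1-\beta$ for both $V_n$ and $V(\alpha)$.*

Regularity places no restriction on the population:

**Theorem 5.** *In every model, Lebesgue-almost every $\alpha\in(0,1)^T$ is regular.*

These theorems are proved in Appendices A.5 and A.6. In particular, a budget drawn before the trial from any density, however concentrated, is regular with probability one.

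**Remark 2.** The exceptional set cannot be removed from the central limit theorem. Following the singular example of Gast et al. (2020), take one round, two equally likely states and budget $1/2$. Give outcome one exactly to treated agents in the higher state. Then $\bar Y$ is the minimum of $1/2$ and a binomial proportion, and its limit is not Gaussian. Theorem 1 still applies at such budgets.

### 4.1 Comparison with a control arm

Suppose an independent arm of $n$ agents is left untreated, and let $K=\sum_tk_t$. The effect per treatment is
$$\tau_n=\frac nK\big(V_n-\mathbf E[Y(0,\dots,0)]\big).$$
The *base estimator* is $n/K$ times the difference of the two arm means.

Under a cap of one treatment, the *subgroup estimator* is also available. One runs the policy on the control arm without delivering treatment, and replaces $Y$ by $Y\cdot\mathbf 1\{\text{ever selected}\}$ in both arms. Selection times depend only on untreated trajectories, so they have the same joint law with those trajectories in both arms. Agents who are never selected contribute nothing to $\tau_n$. Hence this estimator is also unbiased.

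Each arm is an instance of our model, and the arms are independent. By Theorems 4 and 5, both estimators are asymptotically normal around $\tau_n$ at almost every feasible budget. The estimated variance is
$$(n/K)^2(\hat\sigma_{\rm policy}^2+\hat\sigma_{\rm control}^2)/n.$$
For the base estimator, $\hat\sigma_{\rm control}^2$ can be the ordinary sample variance. Two sequential policies can be compared in the same way.

## 5 Conclusion

One trial of a sequential index policy supports valid inference, even though the budget couples all its participants. We gave finite-sample intervals of minimax length, and an asymptotically exact interval for almost every budget. Both rest on comparing the individuals who are selected rather than the thresholds that select them.

The exact interval has a pointwise guarantee for a fixed model and horizon, and we do not claim uniform coverage for it. Under a cap of two treatments, we have only placed the base of the exponential rate between $\phi$ and $2$.

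## References

- Boehmer, N., Nair, Y., Shah, S., Janson, L., Taneja, A., Tambe, M. (2024). Evaluating the effectiveness of index-based treatment allocation. arXiv:2402.11771.
- Cellini, S., Ferreira, F., Rothstein, J. (2010). The value of school facility investments: Evidence from a dynamic regression discontinuity design. *Quarterly Journal of Economics* 125.
- Cohen, E., Lyu, X., Nelson, J., Sarlós, T., Stemmer, U. (2023). Optimal differentially private learning of thresholds and quasi-concave optimization. *STOC*.
- Evans, L., Gariepy, R. (1992). *Measure Theory and Fine Properties of Functions*. CRC Press.
- Gast, N., Gaujal, B., Yan, C. (2020). Exponential convergence rate for the asymptotic optimality of Whittle index policy. arXiv:2012.09064.
- Ghosh, A., Wager, S. (2025). Non-parametric causal inference in dynamic thresholding designs. Preprint.
- Hahn, J., Todd, P., van der Klaauw, W. (2001). Identification and estimation of treatment effects with a regression-discontinuity design. *Econometrica* 69.
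- Imai, K., Li, M. L. (2022). Statistical inference for heterogeneous treatment effects discovered by generic machine learning in randomized experiments. Preprint.
- Lee, J., Sundberg, J., Welle, P., Wilder, B. (2026). Learning treatment effects during resource allocation via priority-queue randomization. arXiv:2605.25169.
- Luedtke, A., van der Laan, M. (2016). Optimal individualized treatments in resource-limited settings. *International Journal of Biostatistics* 12.
- Mate, A., et al. (2022). Field study in deploying restless multi-armed bandits: Assisting non-profits in improving maternal and child health. *AAAI*.
- Mate, A., Wilder, B., Taneja, A., Tambe, M. (2023). Improved policy evaluation for randomized trials of algorithmic resource allocation. *ICML*.
- McDiarmid, C. (1989). On the method of bounded differences. *Surveys in Combinatorics*.
- Montaseri, H., Gohari, A. (2024). Impact of fairness regulations on institutions' policies and population qualifications. arXiv preprint.
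- Munro, E. (2025). Causal inference under interference through designed markets. Preprint.
- van der Vaart, A. (1998). *Asymptotic Statistics*. Cambridge University Press.
- Verma, S., et al. (2023). Restless multi-armed bandits for maternal and child health: Results from decision-focused learning. *AAMAS*.
- Zhang, X., Frazier, P. (2021). Restless bandits with many arms: Beating the central limit theorem. Preprint.

## Appendix A

### A.1 Some useful lemmas

**Lemma 1.** *Let two multisets of size $n$ in a totally ordered set have $n-1$ elements in common. Split each into its $k$ largest elements and the rest. Then the upper parts differ by at most one replacement, and so do the lower parts.*

*Proof.* This is clear for $k\in\{0,n\}$. Otherwise, both upper parts contain the $k-1$ largest common elements, and both lower parts contain the $n-k-1$ smallest. ∎

**Lemma 2.** *For all $\theta,\theta'\in[0,1]^T$,*
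$$\Pr\big(D(\theta)\ne D(\theta')\big)\le\sum_{t=0}^{T-1}2^{T-1-t}\,|m_t(\theta)-m_t(\theta')|.$$
*Consequently, $V$ is well defined and Lipschitz.*

*Proof.* Let $E_t$ be the event that the two paths agree before round $t$, and let $e_t=\Pr(E_t^c)$, so $e_0=0$. Fix $t$ and suppose $\theta_t\le\theta_t'$; the other case is symmetric. On $E_t$ the indices coincide, so $D_t(\theta)\ge D_t(\theta')$ there. Therefore
$$e_{t+1}-e_t=\mathbf E\big[(D_t(\theta)-D_t(\theta'))\mathbf 1_{E_t}\big]\le|m_t(\theta)-m_t(\theta')|+e_t.$$
Iterating gives the bound. The claim about $V$ follows because equal paths give equal outcomes, and outcomes lie in $[0,1]$. ∎

**Lemma 3.** *Suppose two models in $\mathcal M$ differ only in their initial laws and kernels and have values $V_n^+$ and $V_n^-$. If the KL divergence between their data laws is at most $1/2$, then $\ell_n(\mathcal M)\ge0.4\,|V_n^+-V_n^-|$.*

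*Proof.* By Pinsker's inequality, the total variation distance is at most $1/2$. Under the first model, an honest interval thus contains both values with probability at least $1-0.05-(0.05+0.5)=0.4$. ∎

Each pair constructed below has divergence at most $1/6$, whichever policy is run. Adding an untreated arm raises this bound to $1/3$, so Lemma 3 still applies.

### A.2 Proof of Theorem 1

We use the following form of McDiarmid's (1989) inequality. If a function $f$ of $n$ independent variables changes by at most $L$ when one variable changes, then
$$\mathbf E\,e^{a(f-\mathbf Ef)}\le e^{a^2nL^2/8}\qquad\text{for all real }a.\tag{4}$$

Append the current lottery number to the state. This does not change the persistence. Order states by index, then by lottery number, and then by any fixed Borel total order. The multiset of pairs (state, decision) is now determined by the multiset of states.

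For a configuration $\mathbf s$ of $n$ states, define the symmetric function
$$U_t(\mathbf s)=\mathbf E\Big[\sum_i\sum_{r\ge t}w_ry_r(S_r^i)\,\Big|\,\mathbf S_t=\mathbf s\Big].$$
We claim that changing one coordinate changes $U_t$ by at most $L_t$. This holds for $t=T$, where $L_T=w_T$.

Assume it holds for $t+1$, and change one state at time $t$. The immediate outcome changes by at most $w_t$. By Lemma 1, the multiset of treated states undergoes at most one replacement, and so does the multiset of untreated states. Each replacement keeps the decision fixed, so it changes the law of one next state by at most $\delta$ in total variation. Since $U_{t+1}$ is symmetric and the next states are independent, each replacement changes the expectation of $U_{t+1}$ by at most $\delta L_{t+1}$. The total change is at most $w_t+2\delta L_{t+1}=L_t$, which proves the claim.

Telescoping gives
$$n(\bar Y-V_n)=\sum_{t=0}^T\big(U_t(\mathbf S_t)-\mathbf E[U_t(\mathbf S_t)\mid\mathbf S_0,\dots,\mathbf S_{t-1}]\big).$$
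Given the past, the coordinates of $\mathbf S_t$ are independent. Applying (4) conditionally to each term yields
$$\mathbf E\,e^{an(\bar Y-V_n)}\le\exp\Big(\frac{a^2n}8\sum_tL_t^2\Big).$$
Chernoff's bound completes the proof. ∎

### A.3 Proof of Theorem 2

For the upper bound, apply Theorem 1 with $\beta=0.05$ and intersect the interval with $[0,1]$. Here $\sum_tL_t^2=\Gamma_T$, and $\sqrt{2\log40}<3$. We turn to the lower bound.

**Choice of horizon.** Let $\kappa>0$ be a small universal constant, fixed at the end. Let $J$ be the largest integer in $\{1,\dots,T\}$ with
$$(2\delta)^J\ge1/2\qquad\text{and}\qquad\Gamma_J\le\kappa n,$$
and let $J=0$ if there is none. If $J<T$, one of these conditions fails at $J+1$. If the first fails, summing the geometric series gives $\Gamma_J\ge\frac34\Gamma_T$. If the second fails, then $\Gamma_J\ge\Gamma_{J+1}/5>\kappa n/5$. In all cases,
$$\Gamma_J\ge\min\{\tfrac34\Gamma_T,\ \kappa n/5\}.\tag{5}$$
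It suffices to construct $J$-round models. They can be preceded by $T-J$ idle rounds in state $0$, the last of which draws a fresh state from the desired initial law. Idle rounds have persistence zero.

**The two models.** Use Example 1, letting the state at time $t$ be a fresh draw with probability
$$\varepsilon_0=1,\qquad\varepsilon_t=\max\big\{1-\delta,\ \tfrac14(\tfrac23)^{J-t}\big\}\quad(1\le t\le J).$$
The persistence is at most $\delta$. Set
$$G_t=\prod_{s=t+1}^J2(1-\varepsilon_s),\qquad A=\sum_{t=0}^J\varepsilon_tG_t^2.$$
We claim that
$$\tfrac12\le G_t\le(2\delta)^{J-t},\qquad\varepsilon_tG_t\ge\tfrac18,\qquad\Gamma_J/30\le A\le\Gamma_J.\tag{6}$$
The upper bounds are immediate. For the lower bounds, consider two cases.

- If $\delta\le3/4$, then $\varepsilon_t\ge1/4$ and $G_t=(2\delta)^{J-t}\ge1/2$, which gives (6).
- If $\delta>3/4$, then $G_t\ge(3/2)^{J-t}$, so $\varepsilon_tG_t\ge1/4$. For $t\ge1$ we also have $1-\varepsilon_t\ge\delta\big(1-\frac14(\frac23)^{J-t}\big)$, and $\sum_{j\ge0}\frac14(\frac23)^j=\frac34$. Hence $G_0\ge(2\delta)^J/4$. Since $\Gamma_J\le\frac95(2\delta)^{2J}$, we get $A\ge G_0^2\ge\Gamma_J/30$.

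Let $\eta_t=G_t/(12\sqrt{nA})$. By (6) and $n\ge2$, we have $\eta_t\le1/3$. In model $\pm$, the fresh law $\nu_t^\pm$ gives mass $1/3$ to state $0$ and has mean $\pm\eta_t$. Its other two masses are at least $1/6$, so
$$\mathrm{KL}(\nu_t^+\|\nu_t^-)\le\chi^2(\nu_t^+\|\nu_t^-)\le12\eta_t^2.$$
By the chain rule and joint convexity of KL, the divergence between the data laws is at most $12n\sum_t\varepsilon_t\eta_t^2=1/12$.

**Their values.** Let $\xi_t=x_t-\mathbf E[x_t\mid\text{past}]$. These are martingale differences with $\mathbf E\xi_t^2\le1/n$. Define
$$W_t=\sum_{s\le t}G_s(\xi_s\pm\varepsilon_s\eta_s).$$
Then $\mathbf EW_J=\pm B$, where $B=\frac1{12}\sqrt{A/n}$. Doob's inequality gives $\mathbf E\max_tW_t^2\le9\Gamma_J/n$. By (2), $G_tx_t=W_t$ whenever $|x_s|\le z_s$ for all $s<t$.

Let $E$ be the event that $|W_t|\le1/48$ and $z_t\ge\varepsilon_t/6$ for all $t$. On $E$, induction and (6) give
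$$|x_t|=|W_t|/G_t\le\varepsilon_t/6\le z_t.$$
In particular, $x_J=W_J$ on $E$.

State $0$ arises only from fresh draws, so $nz_t\sim\mathrm{Bin}(n,\varepsilon_t/3)$. By Chebyshev's inequality and (6),
$$\Pr(z_t<\varepsilon_t/6)\le\frac{12}{n\varepsilon_t}\le\frac{192\,G_t^2}n.$$
Summing over $t$ and applying Markov's inequality to $\max_tW_t^2$, we get $\Pr(E^c)\le C\Gamma_J/n$. Cauchy–Schwarz now gives, with a larger $C$,
$$|\mathbf Ex_J-\mathbf EW_J|\le\mathbf E\big[(1+|W_J|)\mathbf 1_{E^c}\big]\le C\Gamma_J/n.$$

If $J\ge1$, then $\Gamma_J\le\kappa n$, and this error is at most $B/2$ for a small enough universal $\kappa$. If $J=0$, then $x_0=W_0$ and there is no error. Since $\bar Y=(1+x_J)/2$, the two values differ by at least $B/2\ge c\sqrt{\Gamma_J/n}$. Lemma 3 and (5) finish the proof. ∎

### A.4 Proof of Theorem 3

**Upper bound for one treatment.** Replace one variable $\omega^i$. The priority of a waiting agent in a given round depends only on that agent's $\omega$. Break any remaining ties, which have probability zero, by a fixed Borel order on $\omega$.

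By Lemma 1 and induction, the two waiting pools always differ by at most one replacement. So do the groups treated in each round. An outcome is determined by $\omega$ and by the agent's group among the $T$ treated groups and the final waiting pool. Thus $n\bar Y$ changes by at most $T+1$, and (4) gives the stated interval and the upper bound on $\ell_n(\mathcal C_1)$.

**Lower bound for one treatment.** Let $\eta=1/(4\sqrt n)$. Each agent has a permanent score $X$, with density $1\pm\eta$ on $[0,1/2]$ and $1\mp\eta$ on $(1/2,1]$. The divergence between the two samples is $n\eta\log\frac{1+\eta}{1-\eta}\le1/6$.

If $n<64^2$, the outcome $\mathbf 1\{X\le1/2\}$ separates the values by $\eta\ge1/256$, which suffices. Otherwise put
$$J=\min\{T,\lfloor\sqrt n/64\rfloor\},\qquad k=\lfloor n/(2J)\rfloor,\qquad a=k/n\in[\tfrac1{4J},\tfrac1{2J}].$$
In each of the first $J$ rounds, treat the $k$ waiting agents with the lowest scores. Treat nobody afterward. Give outcome one exactly to agents who, for some $1\le j\le J$, are treated in the $j$th of these rounds and have $X>c_j:=(j-\frac12)a$.

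Let $\hat F$ be the empirical distribution function of the scores, and let $e_j=\hat F(c_j)-c_j$. The $j$th round contributes $a/2-e_j$, clipped to $[0,a]$, to $\bar Y$. We have $\mathbf Ee_j=\pm\eta c_j$ and $\mathbf Ee_j^2\le1/(2n)$. Clipping changes the contribution by at most
$$(|e_j|-a/2)_+\le e_j^2/(2a),$$
whose expectation is at most $J/n$. The two values therefore differ by at least
$$\eta aJ^2-\frac{2J^2}n\ge\frac J{32\sqrt n}.$$
Lemma 3 gives the claim.

**Lower bound for two treatments.** Let $\eta=1/(16\sqrt n)$, and fix $1\le J\le T$. An agent is *urgent* with probability $1/4\pm\eta$, has *type* $j\in\{0,\dots,J-1\}$ with probability $p_j=\phi^{j-J}/4$, and is otherwise *idle*. Since $\sum_jp_j\le\phi/4$, the idle probability is at least $1/4$. Bounding KL by $\chi^2$, the divergence is at most $4n\eta^2(16/3+4)<1/6$.

In round $j<J$, agents already treated twice rank last. The others are ranked as follows:

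1. urgent agents if $j=0$, and agents of type $j-1$ or $j-2$ who were not treated in the round matching their type;
2. agents of type $j$;
3. everyone else.

With $p_{-1}=p_{-2}=0$, let $k_j=\lfloor n\alpha_j\rfloor$, where
$$\alpha_j=\tfrac12(p_j+p_{j-1}+p_{j-2})+\tfrac14\mathbf 1\{j=0\}.$$
Later budgets are zero, and $\sum_jk_j\le n$. Let $v_j$ be the fraction of the sample that has type $j$ and is untreated in round $j$. Give outcome one exactly to the agents counted in $v_{J-1}$, so that $\bar Y=v_{J-1}$.

Write $\hat p_j$ and $\hat u$ for the sample frequencies of type $j$ and of urgent agents. Define $e_{-1}=e_{-2}=0$ and
$$e_j=e_{j-1}+e_{j-2}+\gamma_j,\qquad\gamma_j=(\hat p_j-p_j)+(\hat u-\tfrac14)\mathbf 1\{j=0\}+(\alpha_j-k_j/n).$$
Counting places shows, by induction, that $v_j=p_j/2+e_j$ provided $0\le p_i/2+e_i\le\hat p_i$ for all $i\le j$. This condition says that each cutoff so far has fallen in the second priority class.

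We have $e_j=\sum_{i\le j}f_{j-i}\gamma_i$, where $f_0=f_1=1,\ f_2=2,\dots$ are the Fibonacci numbers. They satisfy $\phi^{j-1}\le f_j\le\phi^j$. Put
$$Q=\sum_j\phi^{-j}\big(|\gamma_j|+|\hat p_j-p_j|\big).$$
Then $|e_j|+|\hat p_j-p_j|\le\phi^jQ$, and Minkowski's inequality gives $\mathbf EQ^2\le C/n$. The cutoff condition therefore holds in every round when $\phi^JQ\le1/8$. It follows that
$$\big|V_n-p_{J-1}/2-\mathbf Ee_{J-1}\big|\le\mathbf E\big[(1+\phi^JQ)\mathbf 1\{\phi^JQ>1/8\}\big]\le72\,\phi^{2J}\,\mathbf EQ^2.$$

The two means of $e_{J-1}$ differ by $2\eta f_{J-1}\ge\phi^{J-2}/(8\sqrt n)$. Choose the largest $J\le T$ with $\phi^J\le\kappa'\sqrt n$, for a small universal $\kappa'$. The values then differ by at least $c\min\{1,\phi^T/\sqrt n\}$. If no such $J\ge1$ exists, $n$ is bounded by a constant, and the outcome $\mathbf 1\{\text{urgent}\}$ gives a constant gap. Lemma 3 finishes the proof. ∎

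### A.5 Proof of Theorem 4

Let $P$ be the law of $\omega$, let $P_n$ be the empirical measure, and put $\mathbb G_n=\sqrt n(P_n-P)$. Write $D^*=D(\theta^*)$ and $Y^*=Y(\theta^*)$.

We use two standard facts (van der Vaart, 1998, Theorem 19.5 and Lemma 19.24). A bounded class with polynomial $L^2(P)$ bracketing numbers is Donsker, so $\sup_f|\mathbb G_nf|=O_P(1)$. If random members $\hat f_n$ of such a class satisfy $P(\hat f_n-f)^2\to0$ in probability, then $\mathbb G_n(\hat f_n-f)\to0$ in probability.

These facts apply to the functions $Y(\theta)$, $D_t(\theta)$ and $\mathbf 1\{D(\theta)\ne D^*\}$, indexed by $\theta$. Indeed, cover $[0,1]^T$ by $\lceil1/e\rceil^T$ cubes of side $e$. By (1), all thresholds in a cube give the same path outside an event of probability at most $2^Te$. This yields brackets of size $(2^Te)^{1/2}$.

**Step 1: few agents leave their limiting paths.** For large $n$, let $\hat\theta_t$ be the $(k_t+1)$st largest realized index in round $t$. Almost surely, the trial coincides with the threshold policy $\hat\theta$. Thus $P_nD(\hat\theta)=\alpha+O(1/n)$, and so
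$$m(\hat\theta)=\alpha+O_P(n^{-1/2}).$$
Lemma 2 gives $P\{D(\hat\theta)\ne D^*\}=O_P(n^{-1/2})$, where $P$ refers to a fresh agent. By the uniform bound on $\mathbb G_n$, the number $M_n$ of sampled agents whose paths differ from $D^*$ satisfies
$$M_n=O_P(\sqrt n).\tag{7}$$

**Step 2: normality.** Step 1 and the second standard fact give
$$m(\hat\theta)=\alpha-n^{-1/2}\mathbb G_nD^*+o_P(n^{-1/2}),$$
$$\bar Y=V(m(\hat\theta))+n^{-1/2}\mathbb G_nY^*+o_P(n^{-1/2}).$$
Since $V$ is differentiable at $\alpha$,
$$\sqrt n(\bar Y-V(\alpha))=\mathbb G_n(Y^*-\lambda\cdot D^*)+o_P(1)\Rightarrow\mathcal N(0,\sigma^2).\tag{8}$$

By Theorem 1 with $\delta=1$, the variables $\sqrt n(\bar Y-V_n)$ are uniformly sub-Gaussian. Together with (8), this shows that the constants $\sqrt n(V_n-V(\alpha))$ are bounded. The left side of (8) is therefore uniformly integrable, and its mean $\sqrt n(V_n-V(\alpha))$ tends to zero. This proves the first two assertions.

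**Step 3: identifying the prices.** Fix $t$. For small real $e$, change only coordinate $t$ of $\theta^*$ to obtain $\theta^e$ with $m_t(\theta^e)=\alpha_t+e$. The earlier treatment rates, $R_t$, $Z_t^0$ and $Z_t^1$ are unchanged. Under $\theta^e$, the expectation of $(Y,D_{t+1},\dots,D_{T-1})$ is
$$\Psi_{t,1}(\alpha_t+e)+\Psi_{t,0}(1)-\Psi_{t,0}(\alpha_t+e),$$
where we omit the argument $\theta^*$. By regularity, its derivative at $e=0$ exists and equals
$$(g_{t,Y},g_{t,t+1},\dots,g_{t,T-1}):=\Psi_{t,1}'(\alpha_t)-\Psi_{t,0}'(\alpha_t).$$
Differentiating the identity $\mathbf E[Y(\theta^e)]=V(m(\theta^e))$ gives
$$\lambda_t=g_{t,Y}-\sum_{s>t}\lambda_sg_{t,s}.\tag{9}$$

**Step 4: estimating the prices.** Number ranks from the top, and consider an agent $i$ whose path equals $D^*$. Its realized rank in round $t$ differs by at most $M_n$ from $\#\{j:R_t^j\le R_t^i\}$. The $R_t^j$ are i.i.d. uniform, so their empirical distribution function is uniformly within $O_P(n^{-1/2})$ of the identity. By (7), the realized ranks of all such agents are uniformly within $O_P(\sqrt n)$ of $nR_t^i$.

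Compare the window of $b$ treated agents used in $\Delta_t$ with
$$\mathcal A=\{i:\alpha_t-b/n<R_t^i\le\alpha_t\}.$$
An agent in their symmetric difference either has a changed path, or has $R_t^i$ within $O_P(n^{-1/2})$ of an endpoint. There are $O_P(\sqrt n)$ agents of either kind. The window mean of $(Y,D_{t+1},\dots,D_{T-1})$ is therefore
$$\frac1b\sum_{i\in\mathcal A}Z_t^1(\omega^i)+O_P(\sqrt n/b).$$
The remainder tends to zero in probability. Each coordinate of the main term has variance at most $1/b$, and the expectation of this term is
$$\frac nb\big(\Psi_{t,1}(\alpha_t)-\Psi_{t,1}(\alpha_t-b/n)\big)\to\Psi_{t,1}'(\alpha_t).$$
The same argument shows that the mean over the untreated window tends to $\Psi_{t,0}'(\alpha_t)$.

Hence $\Delta_t(Y)\to g_{t,Y}$ and, for $s>t$, $\Delta_t(D_s)\to g_{t,s}$ in probability. Comparing (3) with (9), backward induction gives $\hat\lambda\to\lambda$ in probability. Finally, outcomes and decisions are bounded and $M_n/n\to0$ in probability, so the law of large numbers gives $\hat\sigma^2\to\sigma^2$. The coverage statement follows from Slutsky's lemma. ∎

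### A.6 Proof of Theorem 5

We use two results on Lipschitz maps (Evans and Gariepy, 1992, Chapter 3). Rademacher's theorem says that they are differentiable almost everywhere. The area formula implies that, for a Lipschitz map $m$ between subsets of $\mathbb R^T$ and a Borel set $B$,
$$\mathrm{Leb}(m(B))\le\int_B|\det\nabla m(\theta)|\,d\theta.\tag{10}$$

By Lemma 2, $V$ is Lipschitz, so it is differentiable at almost every $\alpha$.

For the remaining condition, let $B_t$ be the set of $\theta\in(0,1)^T$ for which $\Psi_{t,0}(\cdot\,;\theta)$ or $\Psi_{t,1}(\cdot\,;\theta)$ is not differentiable at $m_t(\theta)$. These functions are jointly measurable in $(r,\theta)$ and Lipschitz in $r$. Differentiability can thus be tested along rational increments, and $B_t$ is Borel.

By (1), $m$ is Lipschitz. Its coordinate $m_s$ depends only on $\theta_0,\dots,\theta_s$, so its Jacobian is triangular with bounded diagonal. Hence, almost everywhere,
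$$|\det\nabla m|\le C_T\,|\partial m_t/\partial\theta_t|,$$
where $C_T$ depends only on $T$.

Now fix every coordinate except $\theta_t$. The functions $\Psi_{t,0}$ and $\Psi_{t,1}$ do not depend on $\theta_t$. Being Lipschitz in $r$, they are both differentiable outside one null set $N$. The map $\theta_t\mapsto m_t(\theta)$ is monotone and Lipschitz, so a change of variables gives
$$\int_0^1\mathbf 1\{m_t(\theta)\in N\}\,\Big|\frac{\partial m_t}{\partial\theta_t}\Big|\,d\theta_t=\mathrm{Leb}(N\cap[0,1])=0.$$
By Fubini's theorem and (10), $m(B_t)$ is null.

Every $\alpha\in(0,1)^T$ has a preimage under $m$ in $(0,1)^T$. If $\alpha\notin\bigcup_tm(B_t)$, that preimage satisfies the condition on $\Psi$ in Definition 3. Therefore almost every $\alpha$ is regular. ∎
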